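# Nonexpansiveness of the Delta Rule and Contractivity of Neural-Synaptic Networks at Every Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing contractivity tests for nonlinear recurrent networks with Hebbian synapses require the learning rate to vanish as the in-degree grows or as forgetting slows down. We show that one heterosynaptic term removes both restrictions in fully connected networks with self-connections. The resulting rule is the autoassociative delta rule. First, we prove that this rule maps activity to prediction error nonexpansively in $L^2$, in every dimension and at every learning rate. Then, we consider fully connected Hopfield and firing-rate networks with a nondecreasing 1-Lipschitz activation. Neurons and synapses contract jointly, with bounded overshoot, whenever the ratio of the Hebbian to the heterosynaptic coefficient lies strictly between $-4$ and $1/2$ times the neural decay rate. For Hopfield networks neither constant can be improved. Other graphs with self-connections satisfy a test that involves only the square root of a degree. Under periodic input and slow forgetting, the fully connected Hopfield network learns a multiple of an orthogonal projector, whose rank is unrestricted. Finally, for bounded activations, we show that no fixed pairwise rule in a class containing the Hebbian, anti-Hebbian and Oja-like rules is contracting at all sizes.

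## I. Introduction

A recurrent circuit that learns while it operates contains a feedback loop: activity changes the synapses, and the synapses change the activity. Hebbian learning tends to destabilize this loop, and it is a long-standing problem to identify mechanisms that compensate for it [1]. Contractivity [2] is a strong form of the stability one would like to have. A contracting network forgets its initial condition, entrains to periodic stimuli, and responds to small changes of its input with small changes of its state.

Centorrino, Bullo and Russo [3] proved contractivity for Hopfield and firing-rate networks with Hebbian and Oja-like synapses. For the Hopfield-Oja model without external synaptic stimuli, their test is
$$
c_nc_s>d_{\max}h_{\max}\phi_{\max}^2\bigl(3+2c_o\phi_{\max}^2/c_s\bigr).\tag{1}
$$
Here $c_n$ and $c_s$ are the neural and synaptic decay rates, $d_{\max}$ is the largest in-degree, $h_{\max}$ is the largest learning rate, $\phi_{\max}$ bounds the activation, and $c_o$ is the strength of synaptic competition.

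This is a weak-learning condition. It becomes harder to meet when neurons have more synapses, when memories last longer, and even when competition is stronger. In a fully connected network it confines the weight matrix asymptotically to Frobenius norm less than $c_n/3$. Hence only boundedly many directions can be learned with appreciable strength, however many neurons there are.

We ask whether some form of Hebbian learning keeps a nonlinear recurrent network contracting without any of these restrictions. The answer is positive if synapses compete through the total current they deliver to the neuron.

### A. Related Literature

The problem of finding plasticity rules that preserve the stability of a recurrent network is posed explicitly by Kozachkov and Slotine [4]. Their analysis bounds the log norm of the weight matrix and relies on a separation of time scales. Dong and Hopfield [5] give a Lyapunov function for symmetric Hebbian networks with constant inputs. Kozachkov, Lundqvist, Slotine and Miller [6] prove joint contractivity of neurons and anti-Hebbian synapses at any learning rate, for linear coupling between neurons. Nonlinear coupling and both signs of plasticity are covered in [3], under conditions such as (1). For strong plasticity, multiple equilibria and chaos are studied in [7], [8]. Sharp matrix-inequality certificates for fixed weights are given in [9], and global stability of the averaged synaptic dynamics of a linear Hebbian/anti-Hebbian network is proved in [10].

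The rule we study is not new. It is the Widrow–Hoff delta rule [11], with the activity serving as its own target. Closely related rules appear in the novelty filter [12], in local learning of the projection rule [13], in dendritic prediction [14], and in fast-weight sequence models [15]. A stabilizing role for heterosynaptic plasticity is proposed in [16]. The classical robustness theorem for the delta rule [17] concerns disturbances of the target while the regressors stay fixed. In a recurrent network the regressors are state variables, and the dependence on them is nonlinear. To our knowledge, a bound on this dependence that is uniform in the dimension and the learning rate was not previously available.

### B. Contributions

1. We prove that the autoassociative delta rule is a nonexpansive operator from activity to prediction error (Theorem 4). The proof introduces a storage function built from the nuclear norm.
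2. For networks with self-connections and nondecreasing 1-Lipschitz activations, we give a contractivity test that does not involve the learning rate, the synaptic decay rate, or any bound on the activity (Theorem 5). For fully connected networks it does not involve the size either.
3. For fully connected Hopfield networks, we prove that the test is exact as a size-independent condition, apart from its two endpoints (Theorem 6). For bounded activations, we also rule out such a test for a broad class of pairwise rules (Proposition 7).
4. For the same networks, we identify what is learned from a periodic input when forgetting is slow (Theorem 8). On a smaller parameter range, contractivity persists under static inhibition strong enough to enforce Dale's principle (Theorem 9).

## II. Mathematical Background

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The Frobenius inner product is $\langle\cdot,\cdot\rangle$, the orthogonal group is $O(d)$, and $\mathbf 1$ is the all-ones vector. Inputs are measurable and locally bounded, and differential relations hold almost everywhere. When two solutions are compared, the second carries a tilde and $\delta y:=y-\tilde y$.

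Every $G\in\mathbb R^{d\times d}$ has a polar decomposition $G=Q\Sigma$, with $Q\in O(d)$ and $\Sigma$ symmetric positive semidefinite. It satisfies [18]
$$
\max_{U\in O(d)}\operatorname{tr}(U^{\mathsf T}G)=\operatorname{tr}(Q^{\mathsf T}G)=\|G\|_*.\tag{2}
$$

### A. Contraction Theory

**Definition 1.** A system $\dot\zeta=f(\zeta,u)$ is *contracting from* a forward invariant set $C$ if there are $K,\lambda>0$ such that
$$|\delta\zeta(t)|^2\le K\mathrm e^{-\lambda t}|\delta\zeta(0)|^2,\qquad t\ge0,$$
for any two solutions with the same input and with $\zeta(0)\in C$.

Unlike the fixed-norm definition in [3], this one allows an overshoot $K$, as contraction in a state-dependent metric does [2]. The second solution may start anywhere.

### B. Periodic Linear Systems

A periodic linear system is *unstable* if its transition matrix over one period has spectral radius greater than one. A periodic solution is unstable if its variational equation is. This excludes contractivity from any set containing that solution.

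By Grönwall's inequality, transition matrices converge when the coefficients converge boundedly almost everywhere. Instability therefore persists under sufficiently small perturbations of this kind that keep the period fixed.

## III. Modeling

### A. Neural Dynamics

Let $N_i\subseteq\{1,\dots,n\}$ be the set of neurons presynaptic to neuron $i$, and set $W_{ij}=0$ for $j\notin N_i$. As in [3], we consider the Hopfield and firing-rate dynamics
$$\dot x=-c_nx+W\Phi(x)+u,\tag{3}$$
$$\dot\nu=-c_n\nu+\Phi(W\nu+u),\tag{4}$$
where $c_n>0$ and $\Phi$ applies the activation $\phi$ entrywise. We denote the neural state by $y$ and the transmitted activity by $z$. Thus $(y,z)=(x,\Phi(x))$ in (3), and $y=z=\nu$ in (4).

### B. Synaptic Dynamics

For $j\in N_i$, the weights follow
$$
\dot W_{ij}=h\,z_iz_j-c_o\,(Wz)_i\,z_j-c_sW_{ij},\tag{5}
$$
with $c_o,c_s>0$ and $h\ne0$. Learning is Hebbian for $h>0$ and anti-Hebbian for $h<0$.

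The middle term replaces the Oja-like term $c_oz_i^2W_{ij}$ of [3]. It is heterosynaptic, since it involves the recurrent current $(Wz)_i$. That current is already present in neuron $i$, so the rule requires no additional communication between neurons. We call
$$g:=h/c_o$$
the *gain* and $c_o$ the *learning rate*. Then (5) is the delta rule $\dot W_{ij}=c_o\bigl(gz_i-(Wz)_i\bigr)z_j-c_sW_{ij}$.

### C. Coupled Neural-Synaptic Models

The *Hopfield-delta model* is (3) with (5), and the *firing-rate-delta model* is (4) with (5).

**Assumptions.** Throughout the paper:

- **(A1)** $\phi$ is nondecreasing and 1-Lipschitz.
- **(A2)** Every neuron has a plastic self-connection, that is, $i\in N_i$.

Assumption (A1) covers the logistic function, the hyperbolic tangent and the ReLU.

An *assembly* is a maximal set of neurons with the same presynaptic set. We denote the assemblies by $C_a$ and their presynaptic sets by $N_a$, and define
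$$\Lambda:=\max_j\#\{a: j\in N_a\}.$$
Thus $\Lambda$ is at most the maximum out-degree. The network is *fully connected* if every $N_i$ equals $\{1,\dots,n\}$. In that case, and for disjoint unions of such networks, $\Lambda=1$.

## IV. Dynamical Properties of the Models

We first rewrite the synaptic dynamics and bound the weights. We then prove nonexpansiveness and contractivity, and examine the sharpness and the consequences of the resulting test.

### A. Prediction-Error Reformulation

Let $W^a$ and $E^a$ be the $C_a\times N_a$ submatrices of $W$ and of the identity, and put $P^a:=E^a-W^a/g$. By (A2), $E^az_{N_a}=z_{C_a}$. Defining the *prediction error* $e\in\mathbb R^n$ by $e_{C_a}:=P^az_{N_a}$, we get
$$Wz=g(z-e).\tag{6}$$
By (5), each block $P^a$, driven by $z_{N_a}$, is an instance of the system
$$
\dot P=-c_o\,e\,z^{\mathsf T}+c_s(E-P),\qquad e=Pz,\tag{7}
$$
where $P,E\in\mathbb R^{k\times d}$ and $\|E\|\le1$.

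### B. Proving Bounded Weights

Let $\mathcal W:=\{W:\|P^a\|\le1\text{ for all }a\}$. This set contains $W=0$, and its elements satisfy $|W_{ij}|\le2|g|$.

**Lemma 2 (Bounded weights).** *Every solution of (7) satisfies $\|P(t)\|\le1+\mathrm e^{-c_st}(\|P(0)\|-1)$. Hence, in both models, $\mathbb R^n\times\mathcal W$ is forward invariant and attractive, and solutions exist for all $t\ge0$.*

*Proof.* Let $\Psi$ solve $\partial_t\Psi(s,t)=-c_o\Psi(s,t)z(t)z(t)^{\mathsf T}$ with $\Psi(s,s)=I$. For every vector $v$,
$$\partial_t|\Psi^{\mathsf T}v|^2=-2c_o(z^{\mathsf T}\Psi^{\mathsf T}v)^2,\tag{8}$$
so $\|\Psi(s,t)\|\le1$ for $t\ge s$. The bound follows from
$$P(t)=\mathrm e^{-c_st}P(0)\Psi(0,t)+c_s\int_0^t\mathrm e^{-c_s(t-s)}E\,\Psi(s,t)\,ds.$$
With bounded weights, the right-hand sides of (3) and (4) grow at most linearly in $y$, which gives global existence. ∎

For periodic $z$ and $E=I$, the same computation gives the periodic solution
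$$P(t)=c_s\int_{-\infty}^t\mathrm e^{-c_s(t-s)}\Psi(s,t)\,ds,\qquad\|P(t)\|\le1.\tag{9}$$

### C. Showing Nonexpansiveness of the Synaptic Dynamics

For $\theta\in(0,1)$ and $P,\tilde P\in\mathbb R^{k\times d}$, define
$$
S_\theta(P,\tilde P):=\max_{Q\in O(d)}\Bigl\{\theta\|PQ-\tilde P\|_F^2-\|Q-I\|_F^2\Bigr\}.\tag{10}
$$
Put $G:=I-\theta P^{\mathsf T}\tilde P$. The expression in braces equals $\theta\|P\|_F^2+\theta\|\tilde P\|_F^2-2d+2\operatorname{tr}(Q^{\mathsf T}G)$. By (2), any orthogonal polar factor of $G$ attains the maximum, and
$$S_\theta(P,\tilde P)=\theta\|P\|_F^2+\theta\|\tilde P\|_F^2-2d+2\|I-\theta P^{\mathsf T}\tilde P\|_*.$$

**Lemma 3 (Comparison with the Frobenius distance).** *For all $P,\tilde P$ we have $S_\theta\ge\theta\|\delta P\|_F^2$. If $\|P\|\le1$, then also $S_\theta\le\frac{\theta}{1-\theta}\|\delta P\|_F^2$.*

*Proof.* For the lower bound take $Q=I$. For the upper bound put $s=\|Q-I\|_F$. Then $\|PQ-\tilde P\|_F\le s+\|\delta P\|_F$, and the maximum of $\theta(s+\|\delta P\|_F)^2-s^2$ over $s$ is $\frac\theta{1-\theta}\|\delta P\|_F^2$. ∎

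The next result is the basis of the paper. It places no restriction on the amplitude, speed or dimension of the signals.

**Theorem 4 (Nonexpansiveness of the delta rule).** *Let $c_o>0$, $c_s\ge0$ and $\|E\|\le1$. Let $P,\tilde P$ solve (7) with signals $z,\tilde z$. Then:*

*(i) for every $\theta\in(0,1)$,*
$$
\frac{d}{dt}S_\theta(P,\tilde P)\le2c_o\bigl(|\delta z|^2-\theta|\delta e|^2\bigr)-c_sS_\theta(P,\tilde P);\tag{11}
$$

*(ii) if $P(0)=\tilde P(0)$ and $\|P(0)\|\le1$, then for every $t\ge0$,*
$$\int_0^t|e-\tilde e|^2\,ds\le\int_0^t|z-\tilde z|^2\,ds.$$

*Proof.* The function $t\mapsto S_\theta(P(t),\tilde P(t))$ is locally Lipschitz. Fix a time at which it is differentiable and (7) holds for both solutions. Let $G=Q\Sigma$ be a polar decomposition at that time. Keep $Q$ fixed and set $X:=PQ-\tilde P$ and $Z:=Q-I$.

The function $\theta\|X\|_F^2-\|Z\|_F^2$ lies below $S_\theta$ and touches it at the chosen time, so their derivatives agree there. By (7),
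$$\dot X=-c_o(ez^{\mathsf T}Q-\tilde e\tilde z^{\mathsf T})+c_s(EZ-X).$$
Therefore $\dot S_\theta=-2c_oA+c_sB$, where
$$A:=\theta\langle X,\,ez^{\mathsf T}Q-\tilde e\tilde z^{\mathsf T}\rangle,\qquad B:=2\theta\langle X,EZ-X\rangle.$$

Since $\|E\|\le1$ and $\theta<1$,
$$B\le\theta\|Z\|_F^2-\theta\|X\|_F^2\le-S_\theta.$$

Next, expand
$$A=\theta|e|^2+\theta|\tilde e|^2-\theta e^{\mathsf T}\tilde PQ^{\mathsf T}z-\theta\tilde e^{\mathsf T}PQ\tilde z.$$
Using $e=Pz$, $\tilde e=\tilde P\tilde z$ and $\theta P^{\mathsf T}\tilde P=I-Q\Sigma$, we obtain
$$
\begin{aligned}
\theta|e|^2+\theta|\tilde e|^2&=\theta|\delta e|^2+2z^{\mathsf T}\tilde z-2z^{\mathsf T}Q\Sigma\tilde z,\\
\theta e^{\mathsf T}\tilde PQ^{\mathsf T}z&=z^{\mathsf T}Qz-z^{\mathsf T}Q\Sigma Q^{\mathsf T}z,\\
\theta\tilde e^{\mathsf T}PQ\tilde z&=\tilde z^{\mathsf T}Q\tilde z-\tilde z^{\mathsf T}\Sigma\tilde z.
\end{aligned}
$$
Substituting $2z^{\mathsf T}\tilde z=|z|^2+|\tilde z|^2-|\delta z|^2$ gives the identity
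$$
A=\theta|\delta e|^2-|\delta z|^2+z^{\mathsf T}(I-Q)z+\tilde z^{\mathsf T}(I-Q)\tilde z+(Q^{\mathsf T}z-\tilde z)^{\mathsf T}\Sigma\,(Q^{\mathsf T}z-\tilde z).
$$
The last three terms are nonnegative because $Q$ is orthogonal and $\Sigma$ is positive semidefinite. This proves (i).

In (ii), Lemma 3 shows that $S_\theta$ vanishes initially and is always nonnegative. Integrate (11) and let $\theta\to1$. ∎

**Remark 1.** The constant $1$ in (ii) is optimal: take $P(0)=E=I$, $\tilde z=0$ and $z$ small. Part (ii) also holds, with sums in place of integrals, for the normalized discrete update $P^+=P-\beta Pzz^{\mathsf T}/(1+\beta|z|^2)$, where $\beta>0$ and $e=P^+z$. Indeed, $P^+=P-\beta ez^{\mathsf T}$. Choose $Q$ at $(P^+,\tilde P^+)$. Convexity of $\|X\|_F^2$ gives $S_\theta(P^+,\tilde P^+)\le S_\theta(P,\tilde P)-2\beta A$, with $A$ evaluated at $(P^+,\tilde P^+)$.

### D. Showing Contractivity of the Models

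Put $\kappa(\Lambda):=\Lambda/4$ for $\Lambda\le4$ and $\kappa(\Lambda):=\sqrt\Lambda-1$ for $\Lambda\ge4$. We measure the squared distance between two states by
$$\Delta:=|\delta y|^2+\|\delta W\|_F^2/c_o.$$

**Theorem 5 (Contractivity at every learning rate).** *Consider the Hopfield-delta or the firing-rate-delta model under (A1) and (A2). Assume that*
$$
-\frac{c_n}{\kappa(\Lambda)}<\frac h{c_o}<\frac{c_n}{1+\sqrt\Lambda}.\tag{12}
$$
*For a fully connected network this reads*
$$-4c_n<h/c_o<c_n/2.\tag{13}$$
*Then there are $K,\lambda_0>0$, depending only on $c_n$, $g$ and $\Lambda$, with the following property. Put $\lambda:=\min\{\lambda_0,c_s\}$. Any two solutions, with inputs $u,\tilde u$ and with $W(0)\in\mathcal W$, satisfy*
$$\Delta(t)\le K\mathrm e^{-\lambda t}\Delta(0)+K\int_0^t\mathrm e^{-\lambda(t-s)}|\delta u|^2ds,\tag{14}$$
$$\int_0^t|\delta y|^2ds\le K\Delta(0)+K\int_0^t|\delta u|^2ds.\tag{15}$$
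*In particular, the model is contracting from $\mathbb R^n\times\mathcal W$.*

*Proof.* For constants $p>0$ and $\theta\in(0,1)$ to be chosen, let
$$V:=p|\delta y|^2+V_s,\qquad V_s:=\frac1{2c_o}\sum_aS_\theta(P^a,\tilde P^a).$$
The sets $C_a$ partition the neurons, and each neuron belongs to at most $\Lambda$ of the sets $N_a$. Summing (11) over the assemblies gives
$$\dot V_s\le\Lambda|\delta z|^2-\theta|\delta e|^2-c_sV_s.\tag{16}$$

By (A1) and (6), there are slopes $D_i(t)\in[0,1]$ such that
$$
\begin{aligned}
&\text{Hopfield:}&&\delta\dot y_i=-c_n\delta y_i+g(D_i\delta y_i-\delta e_i)+\delta u_i,&&\delta z_i=D_i\delta y_i,\\
&\text{firing-rate:}&&\delta\dot y_i=-c_n\delta y_i+D_i\bigl(g\,\delta y_i-g\,\delta e_i+\delta u_i\bigr),&&\delta z_i=\delta y_i.
\end{aligned}
$$
Combining these with (16) and maximizing over each $\delta e_i$, we get
$$\dot V\le\sum_iq(D_i)\,\delta y_i^2+2p|\delta y||\delta u|-c_sV_s.\tag{17}$$
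Here $q$ is, for the two models respectively,
$$
\begin{aligned}
q_H(D)&=-2pc_n+2pgD+\Lambda D^2+p^2g^2/\theta,\\
q_F(D)&=-2pc_n+2pgD+\Lambda+p^2g^2D^2/\theta.
\end{aligned}
$$
Both functions are convex in $D$ and continuous in $\theta$. To make $q$ negative on $[0,1]$ for some $\theta<1$, it thus suffices to make $q(0)$ and $q(1)$ negative at $\theta=1$. For $q_H$ this means
$$p<2c_n/g^2,\qquad g^2p^2-2(c_n-g)p+\Lambda<0.\tag{18}$$

Suppose $g>-c_n$. Then $p=(c_n-g)/g^2$ is positive and satisfies the first inequality. The second becomes $\sqrt\Lambda\,|g|<c_n-g$. For $g>0$ this is the upper bound in (12). For $g<0$ it reads $(\sqrt\Lambda-1)|g|<c_n$, which is the lower bound in (12) if $\Lambda\ge4$, and follows from $|g|<c_n$ if $\Lambda\le4$.

Suppose $g\le-c_n$. Then (12) forces $\Lambda<4$ and $\Lambda|g|<4c_n$. At $p=2c_n/g^2$ the quadratic in (18) equals $\Lambda-4c_n/|g|<0$, so a slightly smaller $p$ works.

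For $q_F$, the first inequality in (18) is replaced by $\Lambda<2pc_n$ and the second is unchanged. If $p$ solves (18), then $\Lambda/(pg^2)$ solves this pair.

We can therefore fix $p$, $\theta<1$ and $\varepsilon>0$, depending only on $c_n,g,\Lambda$, such that $q\le-2\varepsilon$ on $[0,1]$. Then (17) yields
$$\dot V\le-\varepsilon|\delta y|^2-c_sV_s+(p^2/\varepsilon)|\delta u|^2.\tag{19}$$
Since $\sum_a\|\delta P^a\|_F^2=\|\delta W\|_F^2/g^2$, Lemma 3 gives
$$V(t)\ge\min\Bigl\{p,\frac\theta{2g^2}\Bigr\}\Delta(t),\qquad V(0)\le\max\Bigl\{p,\frac\theta{2g^2(1-\theta)}\Bigr\}\Delta(0).$$
With $\lambda_0:=\varepsilon/p$, Grönwall's inequality applied to (19) gives (14). Integrating (19) gives (15). ∎

**Remark 2.** Comparison with a solution starting at $W=0$ shows that any two solutions with the same input converge to each other exponentially. For a periodic input, an iterate of the period map is a strict contraction of $\mathbb R^n\times\mathcal W$, so there is a unique periodic solution with the period of the input, and it attracts all others. The input-to-state gain in (15) remains bounded as $c_s\to0$.

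**Remark 3.** The proof allows $h$ to depend on the postsynaptic neuron, provided that every $g_i=h_i/c_o$ is nonzero and satisfies (12). One divides row $i$ of $W$ by $g_i$, chooses a weight $p_i$ for each neuron, and uses the largest of the corresponding values of $\theta$. Hebbian and anti-Hebbian neurons can therefore be mixed.

### E. Sharpness of the Test

The next result shows that, apart from its endpoints, (13) is the exact range of gains for which all fully connected Hopfield-delta networks are contracting. The counterexamples have nonnegative bounded activations, as in [3].

**Theorem 6 (Exactness of both constants).** *Let $c_n>0$, and let $g>c_n/2$ or $g<-4c_n$. There exist $n$, $c_o,c_s>0$, a smooth activation $\phi:\mathbb R\to[0,1]$ satisfying (A1), and a smooth periodic input with the following property. The fully connected Hopfield-delta model with $h=gc_o$ has an unstable periodic solution in $\mathbb R^n\times\mathcal W$.*

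The proof is given in Appendix A.

To assess the role of the heterosynaptic term, consider pairwise rules of the form
$$\dot W_{ij}=f(z_i,z_j)-r(z_i,z_j)W_{ij},\qquad f,r\in C^1(\mathbb R^2),\quad r\ge c_s>0.\tag{20}$$

**Proposition 7 (Pairwise rules fail at large size).** *Let $\phi$ be bounded and $C^1$, and satisfy (A1). Fix a rule (20) whose steady-state weight $f/r$ depends on the postsynaptic activity, in the sense that*
$$\phi(x_*)\,\phi'(x_0)\,\partial_1(f/r)\bigl(\phi(x_0),\phi(x_*)\bigr)\ne0\quad\text{for some }x_0,x_*\in\mathbb R.$$
*Then, for all sufficiently large $n$, the fully connected network (3), (20) has an unstable periodic solution for some periodic input.*

The proof is given in Appendix B. For every nonconstant $\phi$ of this kind, the hypothesis holds for the Hebbian, anti-Hebbian and Oja-like rules of [3] with a common coefficient $H_{ij}=h\neq0$.

### F. What the Network Learns

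Let $u$ be continuous and $T$-periodic, and assume (13). The uncoupled equations
$$\dot{\bar x}=-c_n\bar x+g\Phi(\bar x)+u$$
contract at rate $c_n-\max\{g,0\}>0$, so they have a unique $T$-periodic solution $\bar x$. Let $\Pi$ be the orthogonal projector onto the span of the responses $\{\Phi(\bar x(t)):0\le t\le T\}$.

**Theorem 8 (Global learning of the projection rule).** *Consider the fully connected Hopfield-delta model under (A1) and (13), with a continuous periodic input. There is a constant $C$, which may depend on the input and on all parameters except $c_s$, such that for all $c_s\in(0,1]$ every solution satisfies*
$$\limsup_{t\to\infty}\Bigl(|x(t)-\bar x(t)|^2+\|W(t)-g\Pi\|_F^2\Bigr)\le C\,c_s.$$

*Proof.* Let $\bar z=\Phi(\bar x)$, and let $\Psi$ and $\bar P$ be given by (9) with $z=\bar z$. Since $(I-\Pi)\bar z=0$, we have $(I-\Pi)\Psi=\Psi(I-\Pi)=I-\Pi$.

By (8), the equality $|\Psi(0,T)^{\mathsf T}v|=|v|$ forces $\Psi(0,t)^{\mathsf T}v$ to be constant and orthogonal to $\bar z(t)$ on $[0,T]$. In that case $\Pi v=0$. Hence $\|\Pi\Psi(0,T)\|<1$, and $\|\Pi\Psi(s,t)\|$ decays exponentially in $t-s$, with constants independent of $c_s$. Formula (9) now gives
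$$\sup_t\|\bar P(t)-(I-\Pi)\|=O(c_s).$$

Put $\bar W:=g(I-\bar P)\in\mathcal W$, so that $\bar W-g\Pi=O(c_s)$. By (6), $(\bar x,\bar W)$ solves the Hopfield-delta model with input $u+g\bar P\bar z$. Moreover $\bar P\bar z=O(c_s)$ uniformly in time. Apply (14) to $(\bar x,\bar W)$ and an arbitrary solution with input $u$. It gives $\limsup_t\Delta(t)=O(c_s^2/\lambda)=O(c_s)$. ∎

For the logistic activation, every subspace that meets $(0,1)^n$ is the range of $\Pi$ for some input. To see this, let $\Phi(\bar x)$ trace a smooth closed curve spanning the subspace, and solve for $u$. The limiting matrix has Frobenius norm $|g|\sqrt{\operatorname{rank}\Pi}$, which can be of order $\sqrt n$. This contrasts with the bound $c_n/3$ imposed by (1).

### G. Static Weights and Dale's Principle

Rule (5) does not preserve the signs of the weights. Fixed signs can be obtained by adding a static component:
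$$\dot x=-c_nx+(J+W)\Phi(x)+u.\tag{21}$$
Here $W$ still follows (5), so the rule reads only the plastic part of the current.

**Theorem 9 (Arbitrarily strong static inhibition).** *Consider the fully connected model (21), (5) under (A1). Let $J$ be symmetric negative semidefinite, and let $-3c_n/2<g<c_n/2$. Then the model is contracting from $\mathbb R^n\times\mathcal W$, at a rate depending only on $c_n$, $g$ and $c_s$. The overshoot may depend on $\|J\|$.*

*If $J=-\beta\mathbf 1\mathbf 1^{\mathsf T}$ with $\beta\ge2|g|$, and $W(0)\in\mathcal W$, then every total weight $J_{ij}+W_{ij}(t)$ is nonpositive for all $t\ge0$.*

*Proof.* Let $M:=(I-J/c_n)^{-1}$, so that $0\prec M\preceq I$ and $MJ=c_n(M-I)$. For two solutions with the same input, $V_n:=\delta x^{\mathsf T}M\delta x$ satisfies
$$\dot V_n=-2c_nV_n-2c_n\delta x^{\mathsf T}\delta z+2\delta x^{\mathsf T}Mw,\qquad w:=(c_n+g)\delta z-g\,\delta e.$$

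The hypothesis on $g$ says that $\sigma:=|c_n+g|+|g|<2c_n$. Choose $\alpha\in(0,1)$ with $\sigma^2<4\alpha c_n^2$. By (A1), $\delta x^{\mathsf T}\delta z\ge|\delta z|^2$. Also,
$$2\delta x^{\mathsf T}Mw\le2\alpha c_nV_n+\frac{|w|^2}{2\alpha c_n},\qquad|w|^2\le\sigma\bigl(|c_n+g|\,|\delta z|^2+|g|\,|\delta e|^2\bigr).$$
Hence $\dot V_n\le-2(1-\alpha)c_nV_n-k_1|\delta z|^2+k_2|\delta e|^2$, where
$$k_1=2c_n-\frac{\sigma|c_n+g|}{2\alpha c_n}\;>\;k_2=\frac{\sigma|g|}{2\alpha c_n}\;>\;0.$$

Take $\theta=k_2/k_1$. By (16) with $\Lambda=1$, the function $V_n/k_1+V_s$ decays at rate at least $\min\{2(1-\alpha)c_n,c_s\}$. Lemma 3 then gives contractivity. The last claim follows from Lemma 2 and $|W_{ij}|\le2|g|$. ∎

## V. Worked Example

Consider a fully connected Hopfield-delta network with $c_n=1$ and $h=0.4\,c_o$. In the proof of Theorem 5, take $\theta=1/2$ and $p=15/8$. Then $q_H(0)=-21/8$ and $q_H(1)=-1/8$. For equal inputs, (17) gives $\dot V\le-\min\{1/15,c_s\}V$. For $W\in\mathcal W$, Lemma 3 gives $\frac{25}{16}\Delta\le V\le\frac{25}8\Delta$. Consequently, whenever $c_s\le1/15$ and $W(0)\in\mathcal W$,
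$$\Delta(t)\le2\,\mathrm e^{-c_st}\Delta(0).$$
This holds for every size, learning rate and input, and for every activation satisfying (A1).

The exponent is within a factor two of the best possible when $n\ge2$. Indeed, at an equilibrium, a weight perturbation with $\delta W\,\Phi(x)=0$ decays exactly as $\mathrm e^{-c_st}$.

For comparison, let $n=10^4$, $c_s=10^{-3}$ and $\phi_{\max}=1$. Test (1) certifies the rules of [3] only if $h<3.4\times10^{-8}$. The estimate above holds for every $h>0$, provided that $c_o=2.5\,h$.

## VI. Conclusion and Future Work

We proved that the autoassociative delta rule is nonexpansive from activity to prediction error. As a consequence, fully connected nonlinear networks with this rule and a gain in the range (13) contract at every size and learning rate. For Hopfield networks the range is exact apart from its endpoints, and the learned weights can have arbitrarily high rank.

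The analysis uses plastic self-connections and a Hebbian coefficient that depends at most on the postsynaptic neuron. It would be useful to know how far these requirements can be relaxed. Sharpness for firing-rate networks and for $\Lambda>1$ is also open, as is the behavior at the endpoints of (13).

## Appendix

### A. Proof of Theorem 6

The idea is to use short bursts of activity to multiply $P$ by prescribed rotations. Between bursts, these rotations feed a perturbation back in the least favorable direction. The perturbation is passed along a long ring of blocks of neurons, so that each block is used only rarely.

**Step 1: an unstable switched system.** Let $b=1$ if $g>0$, and $b=4$ if $g<0$. The hypothesis on $g$ lets us choose $\alpha\in(0,\pi/2)$ with
$$\mu:=-c_n+g/b+|g|\cos\alpha/\sqrt b>0.$$
Let $m=bL$ with $L\ge3$. Split the coordinates of $\mathbb R^m$ into $L$ blocks of size $b$, indexed cyclically. Let $I_k$ be the coordinate projector onto block $k$, let $v_k$ be the normalized indicator of that block, and put $w_k:=v_k\cos\alpha+v_{k+1}\sin\alpha$.

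We define piecewise constant periodic matrices $D(t)$ and $R(t)\in O(m)$. A period consists of $L$ epochs of length $\tau$. During epoch $k$ we cycle repeatedly through the coordinates $j$ of block $k$, spending equal time on each. While $j$ is selected:

- $D=\mathbf e_j\mathbf e_j^{\mathsf T}$, where $\mathbf e_j$ is the $j$th basis vector;
- $R$ maps $\mathbf e_j$ to $-\operatorname{sign}(g)w_k$ and is the identity outside blocks $k$ and $k+1$.

The average of $-c_nI+g(I-R)D$ over epoch $k$ is
$$A_k=-c_nI+(g/b)I_k+(|g|/\sqrt b)\,w_kv_k^{\mathsf T}.$$
It satisfies $v_k^{\mathsf T}A_k=\mu v_k^{\mathsf T}$ and $A_kr_k=\mu r_k$, where
$$r_k=v_k+\gamma v_{k+1},\qquad\gamma=\frac{|g|\sin\alpha}{\sqrt b\,(\mu+c_n)}>0.$$
On the invariant subspace $v_k^\perp$, the matrix $A_k$ is symmetric with eigenvalues at most $-c_n$. Hence every matrix $M$ with $\|M-\mathrm e^{\tau A_k}\|\le1$ satisfies
$$\bigl|M\xi-\mathrm e^{\mu\tau}(v_k^{\mathsf T}\xi)r_k\bigr|\le(2+|r_k|)\,|\xi|.$$
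Define the cones $\mathcal C_k:=\{\xi:2|r_k|\,|v_k^{\mathsf T}\xi|\ge\gamma|\xi|\}$. Since $v_{k+1}^{\mathsf T}r_k=\gamma$ and $|r_k|^2=1+\gamma^2$, we can fix $\tau$, independently of $L$, so that every such $M$ maps $\mathcal C_k$ into $\mathcal C_{k+1}$ and at least doubles norms on $\mathcal C_k$.

Let $\bar R$ be the mean of $R$ over a period. In each epoch, $R-I$ has norm at most $2$ and is supported on two blocks. Each block occurs in two epochs. The Cauchy–Schwarz inequality therefore gives $\|\bar R-I\|\le4/L$. Consider
$$\dot\xi=\bigl[-c_nI+g\bigl(I-\bar R^{\mathsf T}R(t)\bigr)D(t)\bigr]\xi.\tag{22}$$
Its coefficients are bounded in norm by $c_n+2|g|$. By Grönwall's inequality, replacing $\bar R$ by $I$ changes the transition matrix over an epoch by $O(1/L)$, uniformly in the cycling speed. Fix $L$ so that this change is at most $1/2$.

By the Lie product formula, we can then cycle so fast that the transition matrix of (22) over epoch $k$ is within distance $1$ of $\mathrm e^{\tau A_k}$. Nonzero solutions starting in $\mathcal C_1$ grow by a factor of at least $2^L$ in every period, so (22) is unstable.

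**Step 2: choice of the decay rate.** Put
$$P_0(t):=c_s\int_{-\infty}^t\mathrm e^{-c_s(t-s)}R(s)^{\mathsf T}R(t)\,ds.$$
As $c_s\to0$, this converges uniformly to $\bar R^{\mathsf T}R(t)$. Fix $c_s>0$ so that $\dot\xi=[-c_nI+g(I-P_0)D]\xi$ is unstable.

**Step 3: rotations from positive activity.** Let $n=2m$. Let $\mathcal G$ be the closure of the set of finite products of matrices $\exp(-\sigma zz^{\mathsf T})$, with $\sigma>0$ and $z\in(0,1)^n$. This is a semigroup. We claim that it contains every rotation of $\mathbf 1^\perp$, extended by zero on $\mathbf 1$.

Letting $\sigma\to\infty$ shows that $\mathcal G$ contains $I-zz^{\mathsf T}$ for every unit vector $z$ with positive entries. Take $\ell+1$ equally spaced points on a great-circle arc of length $\vartheta$ in the positive orthant. The product of the corresponding projections is the identity on the orthogonal complement of the plane of the arc. On that plane it equals $\cos^\ell(\vartheta/\ell)\,\mathbf t_0\mathbf t_\ell^{\mathsf T}$, where $\mathbf t_0,\mathbf t_\ell$ are the unit tangents at the endpoints. Letting $\ell\to\infty$, we see that $\mathcal G$ contains parallel transport along the arc.

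Now fix a plane in $\mathbf 1^\perp$. In the two-sphere spanned by this plane and $\mathbf 1$, take a small geodesic triangle with a vertex at $\mathbf 1/\sqrt n$. By the Gauss–Bonnet theorem, transport around the triangle rotates the plane by the triangle's signed area. It fixes the rest of $\mathbf 1^\perp$. Small plane rotations generate the rotation group, which proves the claim.

**Step 4: bursts.** Define $\iota:\mathbb R^m\to\mathbf 1^\perp$ by $\iota\xi=(\xi,-\xi)$. At each switching time $t_l$ of $R$, choose, periodically in $l$, a matrix $O_l\in\mathcal G$ with
$$O_l\,\iota=\iota\,R(t_l^-)^{\mathsf T}R(t_l^+).$$
Step 3 allows this: the complement of the range of $\iota$ in $\mathbf 1^\perp$ has dimension $m-1\ge1$, and can be used to correct the determinant.

Approximate each $O_l$ within $\epsilon$ by a finite product. Starting at $t_l$, let $z(t)$ run through the vectors of that product, holding each for its time $\sigma/c_o$. Choose $c_o$ so large that every such burst lasts less than $\epsilon$. Outside the bursts, set $z=0$ and $\hat D=\operatorname{diag}(D,D)$. During the bursts, set $\hat D=0$.

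Let $P$ be the periodic solution (9), and let $W=g(I-P)$. As $\epsilon\to0$, for any $s<t$ that are not switching times, $\Psi(s,t)$ converges to the ordered product of the matrices $O_l$ with $s<t_l<t$. That product, composed with $\iota$, equals $\iota R(s)^{\mathsf T}R(t)$. By dominated convergence, $P$ converges boundedly almost everywhere, and $P\iota\to\iota P_0$. The limit of
$$\dot\xi=(-c_nI+W\hat D)\xi\tag{23}$$
therefore restricts, on the range of $\iota$, to the unstable system of Step 2. Fix $\epsilon$ and $c_o$ so that (23) is unstable, and put $h=gc_o$.

**Step 5: a smooth solution of the network.** Along a solution of the Hopfield-delta model, with $z=\Phi(x)$ and $\hat D=\operatorname{diag}(\phi'(x_i))$, the variational equation is
$$
\begin{aligned}
\dot\xi&=(-c_nI+W\hat D)\xi+Yz,\\
\dot Y&=(hI-c_oW)(\hat D\xi z^{\mathsf T}+z\xi^{\mathsf T}\hat D)-Y(c_sI+c_ozz^{\mathsf T}).
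\end{aligned}\tag{24}
$$
Insert the coefficients $z,\hat D,W$ of Step 4. At each time either $z=0$ or $\hat D=0$. Thus the subspace $Y=0$ is invariant, and on it (24) reduces to (23). Hence (24) is unstable.

The pairs $(z_i,\hat D_{ii})$ take only the values $(0,0)$, $(0,1)$ and $(\zeta,0)$, with $\zeta$ in a finite subset of $(0,1)$. Replace $(0,1)$ by $(\eta,1)$, with $\eta>0$ small. There is a smooth $\phi:\mathbb R\to[0,1]$ with $0\le\phi'\le1$ that attains each of the resulting pairs as its value and slope at some point.

Choose a smooth periodic $x(t)$ whose coordinates sit at the corresponding points, except during transitions of total duration $\eta$ per period. Define $W=g(I-P)\in\mathcal W$ by (9) with $z=\Phi(x)$, and set
$$u:=\dot x+c_nx-W\Phi(x).$$
Then $(x,W)$ is a periodic solution with a smooth periodic input. As $\eta\to0$, the coefficients of its variational equation converge boundedly almost everywhere to those just considered. The solution is therefore unstable for small $\eta$. ∎

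### B. Proof of Proposition 7

Write $F(a,b,w)=f(a,b)-r(a,b)w$, and put $b:=\phi(x_*)$ and $m:=\sqrt{n-2}$. For a smooth periodic function $\chi$, prescribe $x_1(t)=x_2(t)=\chi(mt)$ and $x_j=x_*$ for $j\ge3$. Each weight equation has a unique periodic solution, bounded independently of $n$. Define $u$ by (3).

Then $W_{11}=W_{12}$, and $W_{1j}=w(t)$ does not depend on $j\ge3$. As $m\to\infty$, the oscillation of $w$ is $O(1/m)$. Averaging its equation over a period shows that $w$ converges uniformly to
$$\bar w:=\frac{\text{mean of }f(\phi(\chi),b)}{\text{mean of }r(\phi(\chi),b)}.$$

Consider variations that are odd under the exchange of neurons $1$ and $2$ and invariant under permutations of the other neurons. They form an invariant subspace, on which the variations of $x_3,\dots,x_n$ vanish. Let $\xi$, $\omega$ and $\sigma$ be the variations of $x_1$, $mbW_{13}$ and $W_{11}+W_{12}$. In the time variable $mt$ they obey the closed system
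$$
\begin{aligned}
\xi'&=\omega+\bigl(\phi(\chi)\sigma-c_n\xi\bigr)/m,\\
\omega'&=b\,\phi'(\chi)\,\partial_1F(\phi(\chi),b,w)\,\xi-r(\phi(\chi),b)\,\omega/m,\\
\sigma'&=\bigl[2\phi'(\chi)\,\partial_1F(\phi(\chi),\phi(\chi),W_{11})\,\xi-r(\phi(\chi),\phi(\chi))\,\sigma\bigr]/m.
\end{aligned}
$$
As $m\to\infty$, this tends to $\sigma'=0$ together with Hill's equation
$$\xi''=q\,\xi,\qquad q:=b\,\phi'(\chi)\,\partial_1F(\phi(\chi),b,\bar w).$$
It suffices to choose $\chi$ so that this equation is unstable.

For $\chi\equiv x_0$, the coefficient is $q_0=b\,\phi'(x_0)\,r\,\partial_1(f/r)$, evaluated at $(\phi(x_0),b)$. It is nonzero by hypothesis. If $q_0>0$, we are done.

Suppose $q_0<0$. Since $\phi$ is bounded and nondecreasing, there are points at which $(\phi,\phi')$ is arbitrarily close to $(\sup\phi,0)$. Consider first the limiting schedule that spends time $T_1$ at $x_0$, and time $\epsilon T_1$ at value $\sup\phi$ with slope $0$. Then $\bar w$ depends on $\epsilon$ but not on $T_1$. For small $\epsilon>0$, the coefficient $q$ alternates between a constant $-\Omega^2<0$ and $0$.

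With $s=\Omega T_1$, the transition matrix over one period has determinant $1$ and trace $2\cos s-\epsilon s\sin s$. At $s=\pi$ the trace equals $-2$ and has derivative $\epsilon\pi>0$. It is therefore less than $-2$ for $s$ slightly below $\pi$, and the equation is unstable. Instability persists when the limiting value and slope are replaced by those at a suitable finite point and the schedule is smoothed. ∎

## References

[1] F. Zenke, W. Gerstner, S. Ganguli. The temporal paradox of Hebbian learning and homeostatic plasticity. *Current Opinion in Neurobiology* 43, 2017.

[2] W. Lohmiller, J.-J. E. Slotine. On contraction analysis for non-linear systems. *Automatica* 34, 1998.

[3] V. Centorrino, F. Bullo, G. Russo. Modeling and contractivity of neural-synaptic networks with Hebbian learning. arXiv:2204.05382.

[4] L. Kozachkov, J.-J. Slotine. Matrix measure flows: a novel approach to stable plasticity in neural networks. arXiv:2212.12639.

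[5] D. W. Dong, J. J. Hopfield. Dynamic properties of neural networks with adapting synapses. *Network: Computation in Neural Systems* 3, 1992.

[6] L. Kozachkov, M. Lundqvist, J.-J. Slotine, E. K. Miller. Achieving stable dynamics in neural circuits. *PLoS Computational Biology* 16, 2020.

[7] L. Gong, X. Chen, S. Ching. Strong anti-Hebbian plasticity alters the convexity of network attractor landscapes. arXiv:2312.14896.

[8] D. G. Clark, L. F. Abbott. Theory of coupled neuronal-synaptic dynamics. arXiv:2302.08985.

[9] A. Gokhale, A. V. Proskurnikov, Y. Kawano, F. Bullo. Contracting neural networks: sharp LMI conditions with applications to integral control and deep learning. arXiv:2604.00119.

[10] D. Lipshutz, R. J. Lipshutz. Global stability of a Hebbian/anti-Hebbian network for principal subspace learning. arXiv:2601.13170.

[11] B. Widrow, M. E. Hoff. Adaptive switching circuits. *IRE WESCON Convention Record*, 1960.

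[12] T. Kohonen, E. Oja. Fast adaptive formation of orthogonalizing filters and associative memory in recurrent networks of neuron-like elements. *Biological Cybernetics* 21, 1976.

[13] S. Diederich, M. Opper. Learning of correlated patterns in spin-glass networks by local learning rules. *Physical Review Letters* 58, 1987.

[14] R. Urbanczik, W. Senn. Learning by the dendritic prediction of somatic spiking. *Neuron* 81, 2014.

[15] I. Schlag, K. Irie, J. Schmidhuber. Linear transformers are secretly fast weight programmers. *ICML*, 2021.

[16] F. Zenke, E. J. Agnes, W. Gerstner. Diverse synaptic plasticity mechanisms orchestrated to form and retrieve memories in spiking neural networks. *Nature Communications* 6, 2015.

[17] B. Hassibi, A. H. Sayed, T. Kailath. $H^\infty$ optimality of the LMS algorithm. *IEEE Transactions on Signal Processing* 44, 1996.

[18] R. A. Horn, C. R. Johnson. *Matrix Analysis*, 2nd ed., Chapter 7. Cambridge University Press, 2013.
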